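\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ups}{\upsilon}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\llog}{\operatorname{llog}}
\newcommand{\Tst}{(\mathcal{T}_{\infty}^{*})}
\newcommand{\Tsq}{(\mathcal{T}_{\infty}^{\square})}

\title{Component-wise Fisher expansions, smoothness in sup-norm,\\
and the critical dimension for inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

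\begin{abstract}
\citet{Sp25} expands the maximum likelihood estimator of a $p$-dimensional parameter in sup-norm.
With sub-Gaussian scores and effective sample size $N$, the standardized remainder is bounded there by
$\log p/\sqrt N$, so inference about one component needs $N\gg\log^2p$.
We find the exact worst-case order of the remainder of a single component.
Under the smoothness condition of that paper, it is $\sqrt{(\log p)/N}$.
If the same derivative bounds hold on the whole local cube, it is $(\log\log p)/\sqrt N$.
If the Hessian is also stably invertible on this cube, the critical dimension condition becomes
$N\gg(\log\log p)^2$. All three statements come with matching examples.
We need neither independence nor a fourth derivative, and diagonal dominance of the information matrix
is replaced by a bound on its inverse. The first two bounds also hold for plug-in estimators.
The key tool is a nonlinear analogue of Grothendieck's inequality whose optimal constant grows as $\log\log p$.
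\end{abstract}

\noindent\emph{AMS 2010 Subject Classification:} Primary 62F10, 62E17. Secondary 46B07, 62J12

\noindent\emph{Keywords:} Fisher expansion, critical dimension, plug-in estimation, Grothendieck's inequality

\section{Introduction}

A Fisher expansion approximates the error $\tilde\ups-\ups^*$ of a (quasi) maximum likelihood estimator (MLE)
by $\F^{-1}\nabla\zeta$, where $\F$ is the information matrix and $\nabla\zeta$ is the score.
It justifies a confidence interval for $\ups_j^*$ once the $j$th remainder is small compared with the standard error.
Under Euclidean smoothness assumptions, this generally takes more than $p^2$ observations.
Bias correction lowers the requirement to about $p^{3/2}$ \citep{Lin24}, and to about $p$ for some very smooth
functionals \citep{CK26}.
For the Bradley--Terry--Luce (BTL) model on an Erd\H{o}s--R\'enyi graph, \citet{GSZ23} showed that a polylogarithmic
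number of comparisons per player is enough.
\citet{HLX26} and \citet{YM26} obtained entrywise bounds for deterministic graphs.
These three papers rely on the graph structure of the model.

A general result was given by \citet[Theorem~3.1]{Sp25}; see also \citet{Sp25b}.
Let $D^2$ be the diagonal of $\F$. Suppose that $D^{-1}\F D^{-1}$ is diagonally dominant and that the standardized
third derivatives of the expected log-likelihood are at most $\tau\asymp N^{-1/2}$ in a sup-norm sense. Then
\begin{equation}\label{eq:old}
 \|D(\tilde\ups-\ups^*-\F^{-1}\nabla\zeta)\|_\infty\lesssim\tau\,\|D^{-1}\nabla\zeta\|_\infty^2 .
\end{equation}
The right-hand side is typically of order $\log p/\sqrt N$. Thus \eqref{eq:old} gives the optimal
estimation rate for $N\gtrsim\log p$, but it supports inference only for $N\gg\log^2p$.

For the largest of the $p$ remainders, \eqref{eq:old} is attained already by a product of $p$ scalar models.
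A confidence interval, however, involves one remainder chosen in advance.
That remainder is a nonlinear function of all $p$ scores, and its Taylor bound is again \eqref{eq:old}.
We show that a smooth function can reach this Taylor bound only with small probability,
whatever the dependence between the scores.

\subsection*{Contribution of this paper}

\paragraph{The remainder of one component.}
Theorem~\ref{T:mle} contains \eqref{eq:old} and reduces the remainder of each fixed component from $\tau\log p$ to
$\tau\sqrt{\log p}$. Up to numerical constants, its assumptions follow from those of \citet{Sp25}, and diagonal
dominance is not among them. That paper bounds the mixed derivatives only on coordinate hyperplanes.
When the bounds hold on the whole local cube, the remainder drops to $\tau\log\log p$.
Theorem~\ref{T:plug} gives the same bounds for a plug-in estimator with an arbitrary pilot.

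\paragraph{Critical dimension.}
If the Hessian remains stably invertible on the cube, no relation between $N$ and $\log p$ is needed,
and the remainder vanishes for $N\gg(\log\log p)^2$; see Theorem~\ref{T:glob}.
Theorem~\ref{T:low} shows that both $\tau\sqrt{\log p}$ and $\tau\log\log p$ are attained, even with a diagonal $\F$.

\paragraph{Smooth functions in sup-norm.}
Let $R$ vanish at zero together with its gradient, and let its second derivative be bounded with respect to the sup-norm.
Proposition~\ref{P:main} shows that $\E|R(z)|\lesssim\log\log p$ for every random vector $z$ with sub-Gaussian entries.
Taylor's formula gives only $\log p$. To our knowledge, this inequality and its optimality are new.
Section~\ref{S:tool} describes its predecessors in Banach space theory.

\paragraph{Organization of the paper.}
Section~\ref{S:plug} introduces the conditions and treats plug-in estimators.
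Section~\ref{S:mle} contains the results for the MLE, and Section~\ref{S:tool} states the inequality behind them.
Section~\ref{S:btl} applies the results to the BTL model. The longer proofs are in Appendix~\ref{S:proofs}.

\section{Plug-in estimation}\label{S:plug}

This section expands an estimator that maximizes the likelihood in some coordinates and takes the others from a pilot.
Throughout, $C$ and $c$ are positive absolute constants, which we do not optimize. We write
\[
 \llog p=\log\log(16p),\qquad Q(\varrho)=\{u\in\R^p:\|u\|_\infty\le\varrho\},\qquad
 \|X\|_{L_q}=(\E|X|^q)^{1/q}.
\]
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

\subsection{Setup and conditions}

We use the stochastically linear setup of \citet{Sp25}. On an open convex set $\Upsilon\subseteq\R^p$, and up to an
additive constant,
\[
 L(\ups)=f(\ups)+\langle\nabla\zeta,\ups\rangle .
\]
Here $\nabla\zeta$ is a random vector, $f$ is concave and of class $C^3$, and $\nabla f(\ups^*)=0$.
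Put $\F=-\nabla^2f(\ups^*)$. Fix any positive diagonal matrix $D$ and define
\[
 g(u)=-D^{-1}\nabla f(\ups^*+D^{-1}u),\qquad B(u)=\nabla g(u),\qquad B=B(0)=D^{-1}\F D^{-1}.
\]
Each of the next two conditions refers to a radius $\varrho$ with $\ups^*+D^{-1}Q(\varrho)\subset\Upsilon$.

\begin{description}
\item[$\Tst$] \emph{For all $j$ and $u\in Q(\varrho)$, it holds $|\partial_j^2g_j(u)|\le\tau_3$.
If $u_j=0$, then also, for all $z\in Q(1)$ with $z_j=0$,}
\[
 |\langle\nabla\partial_jg_j(u),z\rangle|\le\tau_{21},\qquad|\nabla^2g_j(u)[z,z]|\le\tau_{12}.
\]
\emph{In this case set $\tau=\tau_3+2\tau_{21}+\tau_{12}$ and $\tau_\times=\tau_{21}$.}
\item[$\Tsq$] \emph{For all $j$, $u\in Q(\varrho)$, and $z\in Q(1)$, it holds $|\nabla^2g_j(u)[z,z]|\le\tau$.
In this case set $\tau_\times=0$.}
\end{description}

Condition $\Tst$ comes from \citet[Section~4.2]{Sp25}. If its inequalities hold without the restriction $u_j=0$,
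then $\Tsq$ holds with the same $\tau$.

\subsection{Expansion of the plug-in estimator}

Write $\ups=(\theta,s)$, where the target $\theta$ consists of the coordinates in a set $J$ and the nuisance $s$
of those in its complement $S$. Assume that $\F_{JJ}$ is invertible.
Let $\hat s$ be any pilot, possibly computed from the same data, and let $\hat\theta$ be a measurable maximizer
of $L(\cdot,\hat s)$. Define the leading term $\xi\in\R^p$ by
\[
 \xi_J=D_J\F_{JJ}^{-1}\{\nabla_J\zeta-\F_{JS}(\hat s-s^*)\},\qquad\xi_S=D_S(\hat s-s^*),
\]
and put
\[
 \Delta=D_J(\hat\theta-\theta^*)-\xi_J,\qquad\Lambda=\|D_J\F_{JJ}^{-1}D_J\|_\infty .
\]
Fix a number $r>0$ and an event $\Omega$ on which $\|\xi\|_\infty\le r$. The size of a single entry of $\xi$ is measured by
\begin{equation}\label{eq:sigma}
 \sigma=\max_{m\le p}\ \sup_{q\ge1}\ q^{-1/2}\,\|\xi_m\Ind_\Omega\|_{L_q}.
\end{equation}
This is a definition and imposes no restriction, since $\sigma\le r$.

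\begin{remark}\label{R:sigma}
Typically $r/\sigma$ is of order $\sqrt{\log p}$. Suppose that $\|\xi_m\|_{L_q}\le\sigma_0\sqrt q$ for all $m$ and
$1\le q\le\bar q=2\log(2p)$. Take $r=e\sigma_0\sqrt{\bar q}$ and $\Omega=\{\|\xi\|_\infty\le r\}$.
Then $\sigma\le e\sigma_0$, and Markov's inequality gives $\P(\Omega)\ge1-1/p$.
\end{remark}

\begin{theorem}\label{T:plug}
There is an absolute constant $c_0\in(0,1/4]$ with the following property.
Let $\Tst$ or $\Tsq$ hold for $j\in J$ with radius $4r$, and let $\Lambda\tau r\le c_0$.
Then $\hat\theta$ exists on $\Omega$ and satisfies there
\begin{equation}\label{eq:sup}
 \|D_J(\hat\theta-\theta^*)\|_\infty\le2\|\xi\|_\infty,\qquad\|\Delta\|_\infty\le2\Lambda\tau\|\xi\|_\infty^2 .
\end{equation}
Moreover, for every $j\in J$ and $q\ge1$,
\begin{equation}\label{eq:mom}
 \|\Delta_j\Ind_\Omega\|_{L_q}\le C\Lambda\bigl\{\tau\sigma^2(q+\llog p)+\tau_\times r\sigma\sqrt q\bigr\}.
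\end{equation}
\end{theorem}

The bounds \eqref{eq:sup} come from a standard fixed point argument; cf.\ \citet{RWRY11}.
The new statement is \eqref{eq:mom}. For a scalar target and the sup-norm on the nuisance, the remainders in
\citet[Theorems~2.4 and~2.5]{Sp25} involve the squared largest error of the pilot.
Under $\Tsq$, bound \eqref{eq:mom} involves only the errors of its individual entries and the factor $\llog p$.

\section{Component-wise bounds for the maximum likelihood estimator}\label{S:mle}

This section takes $J=\{1,\dots,p\}$. The estimator is then the MLE $\tilde\ups$, and
\[
 \xi=D\F^{-1}\nabla\zeta,\qquad\Delta=D(\tilde\ups-\ups^*-\F^{-1}\nabla\zeta),\qquad\Lambda=\|D\F^{-1}D\|_\infty .
\]
The quantities $r$, $\Omega$, and $\sigma$ are as in \eqref{eq:sigma}.

\subsection{Fisher expansions}

\begin{theorem}\label{T:mle}
Let $\Tst$ or $\Tsq$ hold with radius $4r$, and let $\Lambda\tau r\le c_0$. Then $\tilde\ups$ exists on $\Omega$,
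and \eqref{eq:sup} and \eqref{eq:mom} hold. In particular, fix a nonempty index set $I$ and $\xx\ge1$, and put
$\xx_I=\xx+\log|I|$. With probability at least $\P(\Omega)-e^{-\xx}$,
\[
 \max_{j\in I}|\Delta_j|\le C\Lambda\bigl\{\tau\sigma^2(\xx_I+\llog p)+\tau_\times r\sigma\sqrt{\xx_I}\bigr\}.
\]
Under $\Tsq$ the last term is zero.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{T:plug}, Markov's inequality with $q=\xx_I$, and a union bound over $I$.
\end{proof}

\begin{remark}
We compare the assumptions with those of \citet[Theorem~3.1]{Sp25}.
There $B_{jj}=1$ and $\rho_1=\|B-I_p\|_\infty<1$. Hence $\Lambda\le1/(1-\rho_1)$, and one may take
$r=\sup_\Omega\|D^{-1}\nabla\zeta\|_\infty/(1-\rho_1)$.
The constant $\tau_\infty$ of that theorem is at least $\frac67\tau/(1-\rho_1)^2$, so its condition
$\tau_\infty\|D^{-1}\nabla\zeta\|_\infty\le\sqrt2-1$ gives $\Lambda\tau r\le1/2$.
We ask for $c_0$ in place of $1/2$, and for the radius $4r$ in place of $\sqrt2\,r$. Nothing else is added.
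The expansion with leading term $D^{-1}\nabla\zeta$ follows from $\xi-D^{-1}\nabla\zeta=(I_p-B)\xi$.
\end{remark}

\begin{remark}
The row sum $\rho_1$ is the quantity used in the proofs of \citet{Sp25}. Section~3 of that paper writes the smaller
Euclidean row norm instead, and with this reading the theorem fails. Take a quadratic $f$ with $\F_{jj}=1$ and
$\F_{jm}=-0.9/(p-1)$ for $j\ne m$, and let $\nabla\zeta=\pm(1,\dots,1)$. Then $\|\tilde\ups-\ups^*\|_\infty=10$,
whereas the asserted bound tends to $\sqrt2$ as $p\to\infty$.
\end{remark}

The condition $\Lambda\tau r\le c_0$ keeps the Hessian close to its value at $\ups^*$.
It can be dropped if the inverse Hessian is controlled directly.

\begin{theorem}\label{T:glob}
Let $\Tsq$ hold with radius $3\kappa r$ for some $\kappa\ge1$. Suppose that $B(u)$ is invertible and
$\|B(u)^{-1}B\|_\infty\le\kappa$ for all $u\in Q(3\kappa r)$.
Then on $\Omega$ the MLE exists, is unique, and satisfies $\|D(\tilde\ups-\ups^*)\|_\infty\le\kappa r$.
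For all $j$ and $q\ge1$,
\[
 \|\Delta_j\Ind_\Omega\|_{L_q}\le C\kappa^3\Lambda\,\tau\sigma^2\,(q+\llog p).
\]
\end{theorem}

For example, if $\|B(u)-I_p\|_\infty\le\rho<1$ on the cube, one can take $\kappa=(1+\rho)/(1-\rho)$.

\subsection{Lower bounds}

\begin{theorem}\label{T:low}
Let $p\ge C$, $r=2\sqrt{\log p}$, $\Omega=\{\|\xi\|_\infty\le r\}$, and $0<\tau\le1$.
For each of the following statements there is a model with $\F=D=I_p$, $\E\xi=0$, $\xi_1\sim\mathcal N(0,1)$,
$\sigma\le C$, and $\P(\Omega)\ge1-1/p$ in which the statement holds.
\begin{enumerate}
\item[(a)] The conditions of Theorem~\ref{T:glob} hold with $\kappa=2$, and $\Delta_1\ge c\,\tau\llog p$ on $\Omega$.
\item[(b)] Provided that $\tau r\le c_0$, condition $\Tst$ holds with radius $4r$, and
$|\Delta_1|\ge c\,\tau\sqrt{\log p}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

If $\tau r\le c_0$, example (a) also meets the conditions of Theorem~\ref{T:mle} with $\Tsq$.
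Rescaling the parameter turns $\F$ into $NI_p$.
Both examples are quasi-likelihoods whose scores have strongly dependent entries. They show optimality in the class
considered here and in \citet{Sp25}; we do not claim it for narrower classes.

\subsection{Critical dimension}

Let $p\to\infty$ with $\tau\asymp N^{-1/2}$ and $r\asymp\sqrt{\log p}$, and let $\sigma$, $\Lambda$, $\kappa$ be bounded.
If $\Delta_j\to0$ in probability, then $D_j(\tilde\ups_j-\ups_j^*)$ inherits any limit law of the linear statistic $\xi_j$.
The results compare as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Result & Bound on one remainder & Condition for $\Delta_j\to0$\\
\hline
\citet{Sp25}, under $\Tst$ & $\log p/\sqrt N$ & $N\gg\log^2p$\\
Theorem~\ref{T:mle}, under $\Tst$ & $\sqrt{\log p}/\sqrt N$ & $N\gg\log p$\\
Theorem~\ref{T:mle}, under $\Tsq$ & $\log\log p/\sqrt N$ & $N\ge\mathrm{const}\cdot\log p$\\
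Theorem~\ref{T:glob} & $\log\log p/\sqrt N$ & $N\gg(\log\log p)^2$\\
\hline
\end{tabular}
\end{center}

By Theorem~\ref{T:low}, the three new bounds are optimal, and so are the conditions in the second and fourth rows.
The order $\log p$ in the third row is needed for the MLE to exist. Indeed, take $p$ independent
$\mathrm{Bin}(N,1/2)$ observations in the logit parametrization. If $p2^{-N}\to\infty$, one of them is zero with
probability tending to one.

\section{Smooth functions in sup-norm}\label{S:tool}

This section states the inequality on which the upper bounds rest. It assumes nothing about the dependence between
the entries of the random vector.

\begin{proposition}\label{P:main}
Let $0<\varrho\le\infty$. Let $R:Q(2\varrho)\to\R$ be differentiable, with $R(0)=0$, $\nabla R(0)=0$, and
\begin{equation}\label{eq:lip}
 \|\nabla R(u)-\nabla R(v)\|_1\le\gamma\|u-v\|_\infty .
\end{equation}
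Let $z$ be a random vector in $Q(\varrho)$ such that $\|z_m\|_{L_q}\le b+\sigma\sqrt q$ for all $m$ and $q\ge1$,
where $b\ge0$ and $\sigma>0$. Then for all $q\ge1$,
\[
 \|R(z)\|_{L_q}\le C\gamma\bigl\{b^2+\sigma^2(q+\llog p)\bigr\}.
\]
\end{proposition}

For quadratic $R$, the bound holds without $\llog p$ by the factorization form of Grothendieck's inequality; see
\citet{Pi12}. In general this term cannot be removed, even for convex $R$. The function $H$ in the proof of
Theorem~\ref{T:low}(a) is an example.

The rigidity of uniformly smooth functions under the sup-norm goes back to \citet{We69}.
\citet{Be90} quantified it for smooth approximations of the norm.
\citet{Ha98} and \citet{CHL13} proved weak sequential continuity of such functions on $c_0$ and on spaces of continuous
functions. Lemmas~\ref{L:basis} and~\ref{L:sparse} below can be viewed as quantitative forms of that continuity.
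None of these results is used in the proof.

The proof builds two random paths with a common endpoint, one starting near zero and the other at $z$.
Given its past, each step is nearly centered or has rarely nonzero entries, so it changes $\E R$ only slightly.
Every dyadic level of the entries of $z$ costs a constant, and there are about $\log\log p$ levels below $\sqrt{\log p}$.

\section{Application to the Bradley--Terry--Luce model}\label{S:btl}

This section checks the conditions in a model without strict diagonal dominance.
Players $j$ and $m$ meet $n_{jm}$ times, and $j$ wins with probability $\phi'(\ups_j^*-\ups_m^*)$, where
$\phi(t)=\log(1+e^t)$. The games are independent, the comparison graph is connected, and both $\ups^*$ and $\tilde\ups$
sum to zero. The matrix $\F$ is the graph Laplacian with weights $n_{jm}\phi''(\ups_j^*-\ups_m^*)$.
It is singular, so $\rho_1\ge1$. Let $\F^+$ be its pseudo-inverse, $\lambda$ its smallest positive eigenvalue, and
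$N=\max_j\F_{jj}$.

\begin{corollary}
If $\lambda^3\ge CN^2\log^3p$, then for each $j$ and $\xx\ge1$, with probability at least $1-1/p-e^{-\xx}$,
\[
 |\tilde\ups_j-\ups_j^*-(\F^+\nabla\zeta)_j|\le\frac{CN\log p}{\lambda^2}\,(\xx+\llog p).
\]
\end{corollary}

\begin{proof}
Since $\lambda\le2N$, the assumption gives $\lambda\ge(C/4)\log^3p$.
Let $\Pi$ be the orthogonal projector on constant vectors. Subtracting $N\|\Pi\ups\|^2/2$ from the log-likelihood selects
the centered MLE, and the inverse information matrix becomes $\F^++\Pi/N$. Take $D=\sqrt N I_p$.

The matrix $e^{-t\F}$ is stochastic, so $\|e^{-t\F}-\Pi\|_\infty\le\min(2,\sqrt p\,e^{-\lambda t})$.
Integrating over $t>0$ gives $\|\F^+\|_\infty\le(1+\log p)/\lambda$. Hence $\Lambda\le CN\lambda^{-1}\log p$.

Each entry of $\xi=\sqrt N\,\F^+\nabla\zeta$ is a sum of independent centered terms bounded by $\sqrt{2N}/\lambda$,
and its variance is at most $N/\lambda$. Bernstein's inequality gives $\|\xi_m\|_{L_q}\le C\sqrt{qN/\lambda}$ for
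$1\le q\le\lambda$. So Remark~\ref{R:sigma} applies with $\sigma_0=C\sqrt{N/\lambda}$.

Finally, $|\phi'''|\le\phi''$ and $\phi''(t+h)\le e^{|h|}\phi''(t)$. Therefore $\Tsq$ holds with $\tau=4e/\sqrt N$ and
radius $\sqrt N/2\ge4r$. Also $\Lambda\tau r\le CN(\lambda^{-1}\log p)^{3/2}\le c_0$, and Theorem~\ref{T:mle} applies.
\end{proof}

Consider a deterministic balanced expander, that is, $\lambda\asymp N$. By the corollary and Lyapunov's theorem,
each difference $\tilde\ups_j-\tilde\ups_m$ is asymptotically normal once $N$ exceeds a large multiple of $\log^3p$.
On such graphs, the normality condition of \citet{HLX26} reads $N\gg\log^4p$.
Their results also cover unbalanced graphs, and for Erd\H{o}s--R\'enyi graphs \citet{GSZ23} need only an expected degree
$\gg\log^{3/2}p$. The corollary does not replace those results.

\appendix
\section{Technical proofs}\label{S:proofs}

\subsection{Proof of Proposition~\ref{P:main}}

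Let $\mathcal C_p$ be the class of functions $R:\R^p\to\R$ with $R(0)=0$ and $\nabla R(0)=0$ that satisfy \eqref{eq:lip}
with $\gamma=1$. Such functions obey $|R(v)|\le\|v\|_\infty^2/2$ and $\|\nabla R(v)\|_1\le\|v\|_\infty$.
Together with $R$, the class contains $t^{-2}R(t\,\cdot)$ for $t>0$, and also
\[
 R_v(h)=R(v+h)-R(v)-\langle\nabla R(v),h\rangle .
\]
For a fixed $v$ and a bounded random $h$, we thus have
\begin{equation}\label{eq:step}
 |\E R(v+h)-R(v)|\le\|v\|_\infty\|\E h\|_\infty+|\E R_v(h)|,\qquad|R_v(h)|\le\|h\|_\infty^2/2 .
\end{equation}
We apply \eqref{eq:step} conditionally to each step of a random path.

\begin{lemma}\label{L:basis}
Let $M=2^n$ with $n\ge1$, let $R\in\mathcal C_M$, and let $e_1,\dots,e_M$ be the standard basis.
Then $|M^{-1}\sum_aR(e_a)|\le3/n$.
\end{lemma}

\begin{proof}
Order $\{1,\dots,M\}$ uniformly at random. Let $S_i$ be the set of the first $2^i$ elements, and write $S_0=\{a\}$. Put
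\[
 \varepsilon_i=\Ind_{S_{i-1}}-\Ind_{S_i\setminus S_{i-1}}\in\R^M,\qquad y=\frac1n\sum_{i=1}^n\varepsilon_i .
\]

The first path goes from $0$ to $y$ by the steps $\varepsilon_i/n$, $i=n,\dots,1$.
Given $S_i,\dots,S_n$, the current point is fixed and $\varepsilon_i$ is centered.
So \eqref{eq:step} gives $|\E R(y)|\le1/(2n)$.

The second path goes from $e_a$ to $y$ by the steps $(\varepsilon_i-e_a)/n$, in the same order.
The $a$th entry of $\varepsilon_i$ is $1$. Hence the steps have norm at most $1/n$, and the path stays in the unit cube.
Given $a$ and $S_i,\dots,S_n$, the set $S_{i-1}\setminus\{a\}$ is a uniform subset of $S_i\setminus\{a\}$ of size
$2^{i-1}-1$. The conditional mean of $\varepsilon_i-e_a$ is therefore $-(2^i-1)^{-1}\Ind_{S_i\setminus\{a\}}$.
By \eqref{eq:step},
\[
 |\E R(y)-\E R(e_a)|\le\frac1n\sum_{i\ge1}\frac1{2^i-1}+\frac1{2n}\le\frac5{2n}.
\]
Since $a$ is uniform, the two bounds prove the claim.
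\end{proof}

\begin{lemma}\label{L:sparse}
Let $R\in\mathcal C_p$ and let $n\ge1$ be an integer. If $\|z\|_\infty\le t$ and $\P(z_m\ne0)\le4^{-n}$ for all $m$,
then $|\E R(z)|\le98\,t^2/n$.
\end{lemma}

\begin{proof}
By scaling, take $t=1$. For fixed $p$, let $\delta(n)$ be the supremum of $|\E R(z)|$ over all such $R$ and $z$.
Clearly $\delta(n)\le p4^{-n}$.

Take $M=2^n$ independent copies $z^1,\dots,z^M$ of $z$. Obtain $\bar z^1,\dots,\bar z^M$ by setting to zero every
coordinate at which five or more copies are nonzero. The map $y\mapsto\sum_ay_a\bar z^a$ has norm at most $4$ between
the sup-norms, so $y\mapsto R(\sum_ay_a\bar z^a)/16$ belongs to $\mathcal C_M$.
Lemma~\ref{L:basis} and exchangeability give $|\E R(\bar z^1)|\le48/n$.

The vector $h=\bar z^1-z^1$ has norm at most $1$. Its $m$th entry can be nonzero only if four of $z_m^2,\dots,z_m^M$
are nonzero. Given $z^1$, this has probability at most $(M4^{-n})^4=4^{-2n}$.
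So \eqref{eq:step} with $v=z^1$ yields $|\E R(\bar z^1)-\E R(z^1)|\le4^{-2n}+\delta(2n)$.

Altogether $\delta(n)\le49/n+\delta(2n)$. Iterating and using $\delta(2^kn)\to0$, we get $\delta(n)\le98/n$.
\end{proof}

Lemma~\ref{L:sparse} cannot be applied to the dyadic levels of a vector one after another, because one level may
determine the others. The next proof avoids this by mixing each level with the same level of independent copies.

\begin{lemma}\label{L:levels}
Let $K\ge1$ and $n\ge4K$ be integers with $4^K\ge\log_2(2p)$. Let $R\in\mathcal C_p$, and suppose that
$\P(|z_m|>t)\le16^{-t^2}$ for all $m$ and $t\ge\sqrt n$. Then $|\E R(z)|\le202\,n$.
\end{lemma}

\begin{proof}
\emph{Levels.} For $1\le k\le K+1$ put $n_k=4^{k-1}n$, $t_k=\sqrt{n_k}$, and $M_k=2^{n_k}$.
Then $t_{k+1}=2t_k$ and $M_{k+1}=M_k^4$. Let $T=t_{K+1}=2^K\sqrt n$.
Write $[z]_t$ for $z$ with every entry clipped to $[-t,t]$. Since $p\le2^{T^2}$,
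\begin{equation}\label{eq:trunc}
 \E|R(z)-R([z]_T)|\le\sum_m\E z_m^2\Ind(|z_m|>T)\le p\,(T^2+1)\,16^{-T^2}\le1 .
\end{equation}
Decompose $[z]_T=z_{[0]}+\dots+z_{[K]}$, where $z_{[0]}=[z]_{t_1}$ and $z_{[k]}=[z]_{t_{k+1}}-[z]_{t_k}$.
For $k\ge1$ we have $\|z_{[k]}\|_\infty\le t_k$, and each entry of $z_{[k]}$ is nonzero with probability at most
$16^{-n_k}=1/M_{k+1}$.

\emph{Two paths.} Take $M_{K+1}$ independent copies $z^i$ of $z$ and an independent uniform ordering of their indices.
Let $a$ be the first index and $S_k$ the set of the first $M_k$ indices.
For $1\le k\le K$, define $X_k\in\R^p$ as follows. Its $m$th entry is the one of largest modulus among the $m$th entries of
$z^i_{[k]}$, $i\in S_k$, with ties resolved in favor of the positive value. Put
\[
 w=\E z_{[0]},\qquad Y=z^a_{[0]}+X_1+\dots+X_K .
\]
The first path starts at $w$, makes the steps $X_K,\dots,X_1$, and ends with the step $z^a_{[0]}-w$.
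The second starts at $[z^a]_T$ and makes the steps $X_k-z^a_{[k]}$, $k=K,\dots,1$.
Both end at $Y$. Both stay in $Q(T)$, because $t_1+\sum_{k=1}^Kt_k=T$.

\emph{Steps with $k\ge1$.} For $0\le k\le K$, let $\mathcal F_k$ be generated by all the copies and by the sets
$S_{k+1},\dots,S_{K+1}$. For $k\ge1$, let $G_k\in\mathcal F_k$ be the event that, for each $m$, at most $M_k$ of the
vectors $z^i_{[k]}$, $i\in S_{k+1}$, have a nonzero $m$th entry. Then
\[
 \P(G_k^c)\le p\binom{M_{k+1}}{M_k+1}M_{k+1}^{-(M_k+1)}\le\frac p{(M_k+1)!}\le p\,2^{-M_k}.
\]
Condition on $\mathcal F_k$ for the first path, and on $\mathcal F_k$ and $a$ for the second.
This fixes the point from which step $k$ is made.

For the first path, each $i\in S_{k+1}$ belongs to $S_k$ with conditional probability $M_k/M_{k+1}=M_k^{-3}$.
The step vanishes at $m$ unless $z^i_{[k]}$ is nonzero at $m$ for some $i\in S_k$.
For the second path, each $i\in S_{k+1}\setminus\{a\}$ belongs to $S_k$ with conditional probability
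$(M_k-1)/(M_{k+1}-1)\le M_k^{-3}$. The step vanishes at $m$ unless $z^i_{[k]}$ is nonzero at $m$ for some
$i\in S_k\setminus\{a\}$.

Thus on $G_k$, in both cases, each entry of the step is nonzero with conditional probability at most
$M_k^{-2}=4^{-n_k}$. The step has norm at most $2t_k$. Use \eqref{eq:step} and Lemma~\ref{L:sparse} on $G_k$, and
$|R|\le T^2/2$ on its complement. The step changes $\E R$ by at most
\[
 \frac{98\,(2t_k)^2}{n_k}+2Tt_k4^{-n_k}+T^2p\,2^{-M_k}\le392+1+1 .
\]
Here we used $T\le2^{n/4}\sqrt n$, $\log_2p\le2^{n/2}$, $M_k\ge2^n$, and $n_k\ge n\ge4$.

\emph{The last step of the first path.} This step has norm at most $2\sqrt n$.
Given $\mathcal F_0$, its mean is $\bar w-w$, where $\bar w=M_1^{-1}\sum_{i\in S_1}z^i_{[0]}$.
By Hoeffding's lemma, the entries of $\bar w-w$ are sub-Gaussian with variance proxy $n/M_1$.
Hence $\E\|\bar w-w\|_\infty\le\{2n\log(2p)/M_1\}^{1/2}$. By \eqref{eq:step}, the step changes $\E R$ by at most
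\[
 2n+T\{2n\,4^K2^{-n}\}^{1/2}\le(2+\sqrt2)\,n .
\]

Finally, $|R(w)|\le n/2$, and $z^a$ has the law of $z$. Together with \eqref{eq:trunc}, this gives
\[
 |\E R(z)|\le1+n/2+(2+\sqrt2)\,n+2K\cdot394\le202\,n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:main}]
We first reduce to $R\in\mathcal C_p$. If $\varrho<\infty$, let $\chi$ be the odd function whose derivative equals $1$ on
$[0,\varrho]$, decreases linearly to $0$ on $[\varrho,3\varrho]$, and vanishes afterwards.
Then $|\chi|\le2\varrho$, and $\chi'$ is $(2\varrho)^{-1}$-Lipschitz. Apply $\chi$ to each coordinate.
The function $R\circ\chi$ equals $R$ on $Q(\varrho)$. Since $\|\nabla R\|_1\le2\gamma\varrho$, it satisfies \eqref{eq:lip}
on $\R^p$ with constant $2\gamma$. After dividing by $2\gamma$, we may assume $R\in\mathcal C_p$.

Let $K$ be the smallest integer allowed in Lemma~\ref{L:levels}, so that $K\le C\llog p$.
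Fix $\xx>0$ and put $n=\lceil\max(4K,\xx,b^2/\sigma^2)\rceil$. Let $A$ be any event with $\P(A)\ge e^{-\xx}$.
For $t\ge\sqrt n$ we have $e(b+2\sigma t)\le9\sigma t$. Markov's inequality with exponent $4t^2$ gives
\[
 \P(|z_m|>9\sigma t\mid A)\le e^{\xx-4t^2}\le16^{-t^2}.
\]
Apply Lemma~\ref{L:levels} to the conditional law of $z/(9\sigma)$ and to $(9\sigma)^{-2}R(9\sigma\,\cdot)$. It gives
\[
 |\E\{R(z)\mid A\}|\le y,\qquad y=81\cdot202\,\sigma^2n .
\]
This inequality is impossible for $A=\{R(z)>y\}$ and for $A=\{R(z)<-y\}$, so both events have probability below
$e^{-\xx}$. Therefore, for all $\xx>0$,
\[
 \P\bigl(|R(z)|>C\{b^2+\sigma^2(\xx+\llog p)\}\bigr)\le2e^{-\xx}.
\]
Integrating this tail bound proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{T:plug}}

Put $R(u)=g(u)-Bu$ and fix $j\in J$. Under $\Tsq$ set $R_j^\circ=R_j$. Under $\Tst$ set $R_j^\circ(u)=R_j(u-u_je_j)$.
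In the latter case, Taylor's formula in $u_j$ gives, on $Q(4r)$,
\begin{equation}\label{eq:split}
 |R_j(u)-R_j^\circ(u)|\le\tau_{21}\|u\|_\infty|u_j|+\tau_3u_j^2/2,
\end{equation}
and also $|R_j^\circ(u)|\le\tau_{12}\|u\|_\infty^2/2$.
In both cases, therefore, $|R_j(u)|\le\tau\|u\|_\infty^2/2$.
The function $R_j^\circ$ vanishes at zero together with its gradient. By polarization, it satisfies \eqref{eq:lip} on
$Q(4r)$ with $\gamma=2\tau$.

\emph{Localization.} Work on $\Omega$. By concavity, $\theta$ maximizes $L(\cdot,\hat s)$ exactly when
$u=(D_J(\theta-\theta^*),\xi_S)$ solves
\begin{equation}\label{eq:fix}
 u_J=\xi_J-B_{JJ}^{-1}R_J(u).
\end{equation}
For $\|u_J\|_\infty\le2r$, the right-hand side has norm at most $r+2\Lambda\tau r^2<2r$.
By Brouwer's theorem there is a solution in this cube, and there is none on its boundary.
The set of maximizers is convex, so it lies inside the cube.
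Each solution then satisfies $\|u\|_\infty\le\|\xi\|_\infty+\Lambda\tau r\|u\|_\infty$, whence
$\|u\|_\infty\le2\|\xi\|_\infty$. Since $\Delta=-B_{JJ}^{-1}R_J(u)$, we obtain \eqref{eq:sup}.

\emph{Moments.} Set $u$, $\xi$, and $\Delta$ to zero outside $\Omega$. We may assume $\sigma>0$.
Let $b\ge0$ be the smallest number such that
\[
 \|u_m\|_{L_q}\le b+2\sigma\sqrt q\qquad\text{for all $m$ and $q\ge1$}.
\]
Then $b\le2r$, and so $b^2\le2rb$. Apply Proposition~\ref{P:main} with $\varrho=2r$ to each $R_j^\circ(u)$.
Under $\Tst$, add \eqref{eq:split} and use $\|u_j^2\|_{L_q}\le C(b^2+\sigma^2q)$.
The triangle inequality along a row of $B_{JJ}^{-1}$ then gives, for an absolute constant $C_1$,
\begin{equation}\label{eq:boot}
 \|\Delta_j\|_{L_q}\le C_1\Lambda\bigl\{\tau rb+\tau\sigma^2(q+\llog p)+\tau_\times r\sigma\sqrt q\bigr\}.
\end{equation}
Take $c_0=\min\{1/4,1/(2C_1)\}$. If $\sigma\sqrt q\le r$, then \eqref{eq:boot} implies
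\[
 \|\Delta_j\|_{L_q}\le b/2+\sigma\sqrt q+C_1\Lambda\tau\sigma^2\llog p .
\]
If $\sigma\sqrt q>r$, the same bound holds because $|\Delta_j|\le2\Lambda\tau r^2\le r$.
We have $u_J=\xi_J+\Delta$ and $u_S=\xi_S$, so minimality of $b$ yields $b\le b/2+C_1\Lambda\tau\sigma^2\llog p$.
The first term in \eqref{eq:boot} is thus at most $b/2\le C_1\Lambda\tau\sigma^2\llog p$. This proves \eqref{eq:mom}. \qed

\subsection{Proof of Theorem~\ref{T:glob}}

On $Q(3\kappa r)$ the matrix $B(u)$ is positive semidefinite and invertible, hence positive definite.
So $G=B^{-1}g$ is injective there. For $z\in Q(2r)$, solve $\dot u=B(u)^{-1}Bz$ with $u(0)=0$.
The speed is at most $\kappa\|z\|_\infty$, so the solution exists up to time one, and it satisfies $G(u(t))=tz$.
Thus $U=G^{-1}$ is defined on $Q(2r)$ and takes values in $Q(2\kappa r)$.
By the inverse function theorem, $\nabla U(z)=B(U(z))^{-1}B$. In particular, $U$ is $\kappa$-Lipschitz.

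On $\Omega$, the point $\ups^*+D^{-1}U(\xi)$ is an isolated stationary point of the concave function $L$.
It is therefore the unique MLE. With $u=U(z)$ and $u'=U(z')$,
\[
 \nabla U(z)-\nabla U(z')=\{B(u)^{-1}B\}\,B^{-1}\{B(u')-B(u)\}\,\{B(u')^{-1}B\}.
\]
By $\Tsq$ and polarization, $\|B(u')-B(u)\|_\infty\le2\tau\kappa\|z-z'\|_\infty$.
Hence $z\mapsto U_j(z)-z_j$ satisfies \eqref{eq:lip} with $\gamma=2\kappa^3\Lambda\tau$, and it vanishes at zero together
with its gradient. Apply Proposition~\ref{P:main} to $z=\xi\Ind_\Omega$ with $\varrho=r$ and $b=0$. \qed

\subsection{Proof of Theorem~\ref{T:low}}

Let $M=2^n$ be the largest power of two with $M^2<p$. In both models $\ups^*=0$ and $L(u)=f(u)+\langle\xi,u\rangle$.
We use the first coordinate $u_1$ and a vector $s$ of at most $M^2$ further coordinates.
The remaining coordinates have zero score and enter $f$ only through $-\|u\|^2/2$.

\medskip\noindent\textbf{Part (a).}
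\emph{Linear forms.} Label the elements of the field with $M$ elements by $\pm1,\dots,\pm M/2$ in any way, and put
\[
 \psi(\pm i)=\pm\log^{1/2}(M/i),\qquad\varphi(\pm i)=\pm\frac Mi\log^{-3/2}(M/i).
\]
Index the entries of $s$ by the $M(M-1)$ affine bijections $m$ of the field, and let $\E_m$ denote the average over them.
For each field element $a$ define
\[
 y_a(s)=\E_m\,\varphi(m(a))\,s_m .
\]
Then $\sum_ay_a(s)=0$ and $\|y(e_m)\|_\infty\le C/M$. We claim that, for $\|z\|_\infty\le1$,
\begin{equation}\label{eq:decay}
 \text{the $k$th largest of the numbers $|y_a(z)|$ is at most }C/\sqrt{\log(ek)} .
\end{equation}

Let $A$ be a set of $k$ field elements. For suitable signs $\epsilon_a$,
\[
 \sum_{a\in A}|y_a(z)|\le\E_m\Bigl|\sum_{a\in A}\epsilon_a\varphi(m(a))\Bigr| .
\]
Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the part supported on $M/i>k^{1/4}$.
Each $m(a)$ is uniform, so summation over dyadic blocks of $i$ gives
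\[
 \E_m|\varphi_1(m(a))|=2\sum_{i\le M/2:\ M/i>k^{1/4}}\frac1{i\log^{3/2}(M/i)}\le\frac C{\sqrt{\log(ek)}} .
\]
The function $\varphi_2$ has mean zero and is bounded by $2k^{1/4}$.
For $a\ne a'$, the pair $(m(a),m(a'))$ is uniform on pairs of distinct elements. The covariance of $\varphi_2(m(a))$ and
$\varphi_2(m(a'))$ is thus $-1/(M-1)$ times their variance.
Hence $\E_m|\sum_{a\in A}\epsilon_a\varphi_2(m(a))|^2\le8k^{3/2}$.
Altogether $\sum_{a\in A}|y_a(z)|\le Ck/\sqrt{\log(ek)}$, which proves \eqref{eq:decay}.

\emph{A smooth maximum.} We smooth the maximum in the spirit of \citet{Ne05}, using the Gumbel distribution function:
\[
 \omega(t)=\int_{-\infty}^t\exp(-e^{-x})\,dx,\qquad
 \Phi(y)=\min_{\mu\in\R}\Bigl\{\frac\mu2+\sum_a\omega(y_a-\mu)\Bigr\}.
\]
Put $H(s)=\Phi(y(s))-\Phi(0)$. The minimizer $\mu$ is the unique solution of $\sum_aP_a=1/2$, where
$P_a=\omega'(y_a-\mu)$, and it is smooth in $y$. With $v_a=\log(1/P_a)$, the second and third derivatives of $\omega$ at
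$y_a-\mu$ are $P_av_a$ and $P_av_a(v_a-1)$. For $h\in\R^M$, let $\bar h$ be its mean with weights proportional to $P_av_a$.
Differentiation gives
\begin{gather*}
 \nabla\Phi[h]=\sum_aP_ah_a,\qquad\nabla^2\Phi[h,h]=\sum_aP_av_a(h_a-\bar h)^2\le\sum_aP_av_ah_a^2,\\
 \nabla^3\Phi[h,h,h]=\sum_aP_av_a(v_a-1)(h_a-\bar h)^3 .
\end{gather*}
At $y=0$ all $P_a$ are equal, so $\nabla H(0)=0$.

Let $\|z\|_\infty\le1$, and number the field elements so that $|y_k(z)|$ decreases in $k$.
The inequality $\log x\le x$ gives $P_kv_k\le2P_k\log(ek)+(ek)^{-2}$. Hence \eqref{eq:decay} implies, at every $s$,
\begin{equation}\label{eq:H1}
 |\nabla H[z]|\le C,\qquad0\le\nabla^2H[z,z]\le C\sum_k\frac{P_kv_k}{\log(ek)}\le C .
\end{equation}
Splitting at $v_a=2\log M$ shows that $\sum_aP_a(1+v_a)^2\le C\log^2M$. Since $\|y(e_m)\|_\infty\le C/M$, we also have
\begin{equation}\label{eq:H2}
 |\partial_mH|+|\nabla\partial_mH[z]|+|\nabla^2\partial_mH[z,z]|\le CM^{-1}\log^2M .
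\end{equation}

\emph{The score.} Let $a$ be a uniform field element, and put $\eta_m=\psi(m(a))$.
Each $\eta_m$ is centered, is bounded by $\sqrt{\log M}$, and satisfies $\P(|\eta_m|>t)\le2e^{-t^2}$.
Summing over the blocks $2^{l-1}\le i<2^l$ gives
\[
 y_a(\eta)=2\sum_{i\le M/2}\frac1{i\log(M/i)}\ge2\sum_{l=2}^n\frac1l\ge2\log n-2 .
\]
Since $\omega(t)\ge(t-1)/2$ and $\omega\ge0$, we have $\Phi(y)\ge(y_a-1)/2$.
The choice $\mu=\log\log M$ gives $\Phi(0)\le\frac12\log n+1$. Thus, for every value of $a$,
\begin{equation}\label{eq:H3}
 H(\eta)\ge\tfrac12\log n-3 .
\end{equation}

\emph{The model.} Take $\xi=(\xi_1,\eta)$ with $\xi_1\sim\mathcal N(0,1)$. Then $\sigma\le C$ and $\P(\Omega)\ge1-1/p$. Let
\[
 f(u)=-\|u\|^2/2+\gamma u_1H(s),\qquad\Upsilon=\{\|u\|_\infty<\sqrt M\},\qquad\gamma=c\tau .
\]
Then $g_1=u_1-\gamma H(s)$, $g_m=s_m-\gamma u_1\partial_mH(s)$, and $B=I_p$.
For small $c$, bounds \eqref{eq:H1} and \eqref{eq:H2} give $\Tsq$ and $\|B(u)-I_p\|_\infty\le1/2$ throughout $\Upsilon$.
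As $B(u)$ is symmetric, $f$ is concave. For large $p$ we have $6r<\sqrt M$, so Theorem~\ref{T:glob} applies with $\kappa=2$.

On $\Omega$, the MLE solves $g(u)=\xi$ and has $|u_1|\le2r$. By \eqref{eq:H2}, $\|s-\eta\|_\infty\le1$.
Now \eqref{eq:H1} and \eqref{eq:H3} give
\[
 \Delta_1=\gamma H(s)\ge\gamma\bigl(\tfrac12\log n-C\bigr).
\]
Since $n\asymp\log p$, this proves (a).

\medskip\noindent\textbf{Part (b).}
Split $s\in\R^{M^2}$ into $M$ blocks of size $M$, with block means $\bar s_a$. With $\beta=\log M$ and $\gamma=\tau/4$, put
\[
 V(s)=\frac1\beta\log\Bigl(\frac1M\sum_ae^{\beta\bar s_a}\Bigr),\qquad
 f(u)=-\frac{\|u\|^2}2+\frac\gamma2u_1^2V(s),\qquad\Upsilon=\{\|u\|_\infty<5r\}.
\]
Then $V(0)=0$, $\|\nabla V\|_1\le1$, and $V(s)\ge\max_a\bar s_a-1$.

The function $g_1=u_1\{1-\gamma V(s)\}$ is linear in $u_1$ and vanishes for $u_1=0$.
For the entries of $s$ we have $g_m=s_m-\gamma u_1^2\partial_mV(s)/2$. The last term and its first two derivatives along
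directions in $Q(1)$ are bounded by $C\gamma r^2\beta^2/M$, which is at most $\gamma$ for large $p$.
So $\Tst$ holds with $\tau_3=\tau_{21}=\tau_{12}=\gamma$.
Also $B=I_p$ and $\|B(u)-I_p\|_\infty\le10\gamma r<1$, so $f$ is concave.

Let $\xi_1$ be standard normal, and let the score be constant on each block, with independent standard normal values.
Then $\sigma\le C$ and $\P(\Omega)\ge1-1/p$. By Theorem~\ref{T:mle}, the MLE exists on $\Omega$.
It satisfies $|s_m-\xi_m|\le\gamma\le1$ and $u_1=\xi_1/\{1-\gamma V(s)\}$.
The largest block value, divided by $\sqrt{\log p}$, tends to one in probability.
Hence, with probability tending to one, $V(s)\ge\frac12\sqrt{\log p}$ and
$|\Delta_1|\ge\frac\gamma2|\xi_1|\sqrt{\log p}$. It remains to note that $\P(|\xi_1|\ge1/2)>0.6$. \qed

\end{document}
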